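\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Are Gold Samples Worth under Random Flip Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample weighting methods for label noise are usually tuned on a small set of clean (gold) samples. Under uniform noise, noisy samples scored by the mean absolute error (MAE) can replace them. We study flip noise, in which each of $K$ classes is corrupted at rate $\eta$ to $r$ random classes that are drawn once and then stay fixed. For $\eta$ bounded away from and below $1/2$, every data distribution and every finite model class $\CH$, we give a gold-free algorithm with expected excess risk $O(\eta/\sqrt{rK}+\sqrt{\ln|\CH|/n})$ from $n$ noisy samples. It adds further random flips to the labels, solves a weighted MAE problem for each draw, and lets the solutions vote. It needs neither anchor points nor an accurate model in $\CH$, and it never estimates the transition matrix. The rate is minimax optimal for $K>18r$, and its first term cannot be improved even with order $K$ gold samples. In contrast, a learner that must return a member of $\CH$ can suffer excess risk $\Omega(\eta/r)$ unless it has $\Omega(K)$ gold samples. The guarantee extends to infinite model classes and to non-uniform and instance-dependent random flips.
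\end{abstract}

\section{Introduction}
Methods for learning with noisy labels differ in whether they ask for gold samples. Robust losses such as MAE \cite{ghosh17} and loss correction \cite{natarajan,patrini} do not. Their guarantees instead require uniform noise, a perfect classifier in the model class, or a transition matrix that is known or identifiable. Meta-learning methods such as Meta-Weight-Net (MW-Net) \cite{ren,shu} learn how to weight the training samples, and use a clean meta set to judge the weights.

Ghosh and Lan \cite{gl} connected the two groups. They showed that under uniform noise the expected MAE meta-gradient on noisy samples is a positive multiple of the clean one. They also considered flip and flip2 noise, where each class is corrupted to one or two random classes. There the identity holds only on average over the choice of flips, while a dataset is corrupted by a single choice. Their experiments still showed little benefit from gold samples, and they left the degree of robustness under these models open.

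Averaging over the flips does not answer this question, because a learned classifier depends on the flips in its data. A rich model class can contain a classifier that imitates each flip pattern, and the noisy labels reward that classifier. Nor can the flips always be estimated and undone. Even with unlimited data, a flip can be indistinguishable from real ambiguity between two classes.

\textbf{Contributions.}
We determine the price of learning without gold samples under flip noise, with no assumption on the data or on the quality of the model class. Suppose that each of $K$ classes flips to $r$ random classes at rate $\eta\le\eta_0<1/2$.

First, minimizing MAE on noisy samples has worst-case excess risk $\Theta(\eta/r)$, which does not decrease with $K$. No method that returns a member of the model class does better without $\Omega(K)$ gold samples (Theorems~\ref{thm:mae} and~\ref{thm:lower}).

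Second, and this is our main result, an ensemble of weighted MAE minimizers reduces the excess risk to $O(\eta/\sqrt{rK})$ with no gold samples (Theorem~\ref{thm:main}). Its sample complexity has the same order as that of learning from clean data. The weights come from a random walk through fresh flips. The unknown flip in the data then acts as one more step of this walk, and adding a step leaves the law of the walk unchanged. The theorem covers any sufficiently spread-out random flips, including instance-dependent ones.

Third, no learner improves on $\eta/\sqrt{rK}$ by more than a constant factor, even with unlimited noisy data and order $Kr^2/\eta^2$ gold samples (Theorem~\ref{thm:lower}). We also show that $\eta=r/(r+1)$ is the exact threshold below which the price vanishes as $K$ grows.

\section{Problem Setup and Label Noise}
Let $\CD$ be a distribution of pairs $(x,y)$ with $y\in[K]$. A classifier $f$ maps $x$ to a probability vector $f(x)\in\mathbb{R}^K$. Its MAE loss on label $y$ is $2(1-f_y(x))$, and its risk is $R(f)=1-\BE_{\CD}f_y(x)$. This is the error probability of a prediction drawn from $f(x)$, and it is the usual $0$--$1$ risk for a hard classifier. Given a model class $\CH$, the excess risk is
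\[
\CE(f)=R(f)-\inf_{h\in\CH}R(h).
\]
A learner is \emph{proper} if it returns a member of $\CH$. For example, MW-Net and its variants are proper when $\CH$ consists of all networks with the given architecture.

After $\CD$ and $\CH$ are fixed, a row-stochastic matrix function $P(x)$ is drawn once from a law $\nu$. The learner does not see $P$. It receives $n$ independent samples $(x_t,\tilde y_t)$ whose labels have passed through the transition matrix
\[
T(x)=(1-\eta)I+\eta P(x),\qquad T_{yj}(x)=\Pr(\tilde y=j\mid x,y).
\]
A \emph{gold sample} is an independent draw $(x,y)$ from $\CD$. Expectations of $\CE$ are over $P$, the samples and the learner's randomness. We assume measurability throughout.

Under \emph{flip-$r$ noise}, $P$ does not depend on $x$, its rows are independent, and row $y$ is uniform on a uniformly random $r$-subset of $[K]\setminus\{y\}$. The cases $r=1,2$ are the flip and flip2 models of \cite{gl}, with targets drawn independently for each class. More generally, for $\sigma\le 1$ we call $\nu$ \emph{$\sigma$-spread} if, for each $x$, the rows of $P(x)$ are independent and
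\[
\BE\,P_{yj}(x)^2\le\sigma^2\qquad\text{for all }y,j.
\]
The dependence across different $x$ is unrestricted. Flip-$r$ noise has $\sigma=1/\sqrt{r(K-1)}$. If an adversary lists $k$ confusable classes for each class, and the class flips to a random one of them, then $\sigma=1/\sqrt k$.

For a nonnegative matrix function $W(x)$, write
\[
\ip{W}{h}=\BE_{\CD}\big[(W(x)h(x))_y\big],\qquad V(W)=\sup_{h\in\CH}\ip{W}{h}.
\]
Products and inequalities of matrix functions are taken at each $x$, and inequalities are entrywise. Both quantities are monotone in $W$, and $\CE(f)=V(I)-\ip{I}{f}$.

Suppose that each sample $(x_t,\tilde y_t)$ is replaced by copies $(x_t,j)$ with weights $W_{\tilde y_tj}(x_t)$. Minimizing the weighted MAE then amounts to maximizing
\[
\hat U(W,h)=\frac1n\sum_{t=1}^n(W(x_t)h(x_t))_{\tilde y_t},
\]
whose mean given $P$ is $\ip{TW}{h}$. A \emph{solver with error $\Delta_n$} returns, for any fixed $T$ and any fixed $W$ with entries in $[0,1]$, some $h\in\CH$ with
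\begin{equation}\label{eq:solver}
\BE\ip{TW}{h}\ge V(TW)-\Delta_n .
\end{equation}
By Hoeffding's lemma, the expected maximum of $k$ centered averages of $n$ independent $[0,1]$ variables is at most $\sqrt{\ln k/(2n)}$. Exact maximization of $\hat U$ therefore has $\Delta_n\le\sqrt{\ln|\CH|/(2n)}$. For hard classifiers of Natarajan dimension $d$, symmetrization and Natarajan's lemma give $\Delta_n=O(\sqrt{d\ln(nK)/n})$ \cite{book}. Any optimization error adds to $\Delta_n$.

\section{Methodology}
We begin with the unweighted MAE criterion and identify the term that grows with the model class. We then remove that term.

\paragraph{MAE with noisy meta samples.}
Let $\pi_y$ be the probability of class $y$, and let $\pi_{\max}=\max_y\pi_y$.

\begin{theorem}\label{thm:mae}
Under flip-$r$ noise with $\eta<1$, the output $h$ of the solver with $W=I$ satisfies
\[
\BE\,\CE(h)\le\frac{\eta}{1-\eta}\min\Big\{\frac1r,\ \frac{2}{K-1}+\frac{\pi_{\max}\ln|\CH|}{r}\Big\}+\frac{\Delta_n}{1-\eta}.
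\]
\end{theorem}
\begin{proof}
Since $V(T)\ge(1-\eta)V(I)$, Eq.~\ref{eq:solver} gives $(1-\eta)\BE\,\CE(h)\le\eta\,\BE V(P)+\Delta_n$. The entries of $P$ are at most $1/r$, so $V(P)\le1/r$. For fixed $g\in\CH$, the quantity $\ip{P}{g}$ is a sum over classes of independent terms in $[0,c]$, where $c=\pi_{\max}/r$. Its mean is at most $1/(K-1)$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\BE e^{\ip{P}{g}/c}\le e^{2/(c(K-1))}$. Summing over $g$ and applying Jensen's inequality, $\BE V(P)\le c\ln|\CH|+2/(K-1)$.
\end{proof}

For balanced classes, the criterion of \cite{gl} is thus reliable when $\ln|\CH|\ll K$. This covers selection among a small family of weighting functions if the meta flips are independent of the training data. For larger classes the term $\eta/r$ is unavoidable for proper learners (Section~\ref{sec:lower}).

\paragraph{Sample weights from fresh flips.}
We make the following assumptions.
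\begin{enumerate}
\item The noise rate satisfies $\eta\le\bar\eta$ for a known $\bar\eta\in(0,1/2)$.
\item The law $\nu$ is $\sigma$-spread, and the learner can draw fresh samples from $\nu$.
\item The learner has a solver with error $\Delta_n$.
\end{enumerate}
Theorem~\ref{thm:unknown} will remove the need to know $\nu$. Put $\gamma=1-2\bar\eta$ and define
\[
w_1=1-\gamma,\qquad w_{\ell+1}=w_\ell-\gamma\min\{w_\ell,1-w_\ell\},\qquad b_\ell=\min\{1,(1+\gamma)w_\ell/\gamma\}.
\]
Let $J$ be the first index with $(1+\gamma)w_J\le\gamma$. While $w_\ell>1/2$, each step multiplies $1-w_\ell$ by $1+\gamma$. Afterwards each step multiplies $w_\ell$ by $1-\gamma$. Hence $J=O(\gamma^{-1}\ln(2/\gamma))$. The definitions give
\begin{equation}\label{eq:weights}
w_{\ell+1}\ge(1-\gamma)w_\ell,\qquad
(1+\gamma)w_\ell\le w_{\ell+1}\one[\ell<J]+\gamma b_\ell,\qquad
w_\ell\le b_\ell\le(1-\gamma)^{(\ell-J)_+}.
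\end{equation}
Given matrices $A_1,\dots,A_L$ with $L\ge J$, set
\[
Q_\ell=F_{\ell,1}\cdots F_{\ell,\ell-1}A_\ell,\qquad
F_{\ell,i}=\begin{cases}I+A_i&\text{if }\ell-i<J,\\ A_i&\text{otherwise,}\end{cases}
\]
and define the \emph{training weights} and the \emph{voting weights}
\[
C=I+\sum_{\ell=1}^Lw_\ell Q_\ell,\qquad B=I+\sum_{\ell=1}^Lb_\ell Q_\ell .
\]
Let $\bar C$ and $\bar B$ be these matrices with their entries clipped at $1$. For $\bar\eta\le1/8$ we have $J=1$ and
$C=I+2\bar\eta A_1+(2\bar\eta)^2A_1A_2+\cdots$.
A label then walks through the flips $A_1,A_2,\dots$ and leaves geometrically decreasing weights on the classes it visits.

The algorithm, which we call \emph{Re-Flip-and-Vote}, runs $M$ independent rounds on the same noisy sample. In round $k$ it draws $A_1,\dots,A_L$ independently from $\nu$, forms $\bar C_k$ and $\bar B_k$, and obtains $h_k$ from the solver with weights $\bar C_k$. It returns
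\begin{equation}\label{eq:vote}
f(x)=\big(\hat v(x)-\theta(x)\one\big)_+,\qquad \hat v(x)=\frac1M\sum_{k=1}^M\bar B_k(x)h_k(x),
\end{equation}
where $\theta(x)\in\mathbb{R}$ makes the entries of $f(x)$ sum to one. A prediction $j$ thus votes for $j$ and for every class whose walk reaches $j$.

\paragraph{Excess risk of the vote.}
The analysis rests on two lemmas. The first absorbs the unknown flip into the walk.

\begin{lemma}\label{lem:shift}
Let $A_0,\dots,A_L$ be nonnegative. Let $C^+$ be the training weights built from $(A_0,\dots,A_{L-1})$ in place of $(A_1,\dots,A_L)$. Then
\[
(1+\gamma)C+(1-\gamma)A_0C\ \le\ C^++\gamma B+w_LA_0Q_L .
\]
\end{lemma}
\begin{proof}
The shifted products are $Q_1^+=A_0$ and $Q^+_{\ell+1}=A_0Q_\ell+\one[\ell<J]Q_\ell$. Therefore
\[
C^+=I+(1-\gamma)A_0+\sum_{\ell<L}w_{\ell+1}A_0Q_\ell+\sum_{\ell<J}w_{\ell+1}Q_\ell .
\]
The coefficients of $I$ and $A_0$ agree on the two sides of the claim. The first inequality of Eq.~\ref{eq:weights} handles $A_0Q_\ell$ for $\ell<L$, and the second handles $Q_\ell$. The last term covers $A_0Q_L$.
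\end{proof}

The second lemma says that one prediction can rarely vote for several members of a fixed set of classes. It is proved in the supplementary material. We treat the indicator $\one_S$ as a row vector.

\begin{lemma}\label{lem:collision}
There is $\tau\le c_0(\gamma)\bar\eta\sigma$, with $c_0(\gamma)=\exp(O(\gamma^{-1}\ln(2/\gamma)))$, such that for every $L$, every $x$ and every $S\subseteq[K]$,
\[
\BE\big(\|\one_SB(x)\|_\infty-1\big)_+\le\tau|S| .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under assumptions 1--3, for every $\CD$ and $\CH$, Re-Flip-and-Vote with $L=J+\lceil\gamma^{-1}\ln(2^J/\sigma)\rceil$ satisfies
\[
\BE\,\CE(f)\le c(\gamma)\,\bar\eta\,\sigma+\frac{2\Delta_n}{\gamma}+\sqrt{\frac{\ln K}{2M}},
\]
where $c(\gamma)=(3c_0(\gamma)+1)/\gamma$. Under flip-$r$ noise the first term is $c(\gamma)\bar\eta/\sqrt{r(K-1)}$.
\end{theorem}
\begin{proof}
Consider one round, with weights $C,B$ and solution $h$, and put $A_0=P$. Since $C\le B$, Lemma~\ref{lem:collision} with $|S|=1$ bounds the effect of clipping:
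\begin{equation}\label{eq:clip}
\BE V(C)\le\BE V(\bar C)+\tau,\qquad \BE\ip{B}{h}\le\BE\ip{\bar B}{h}+\tau .
\end{equation}

\emph{Training.} The weights are independent of $P$ and of the sample, so Eq.~\ref{eq:solver} applies conditionally on them and on $P$. As $T\ge(1-\eta)I$,
\begin{equation}\label{eq:train}
\BE\ip{T\bar C}{h}\ge(1-\eta)\BE V(\bar C)-\Delta_n .
\end{equation}
Multiply by $(1+\gamma)/(1-\eta)$, which is at most $2$. Using $\eta/(1-\eta)\le(1-\gamma)/(1+\gamma)$, then $\bar C\le C$, and then Lemma~\ref{lem:shift}, we obtain
\begin{align*}
(1+\gamma)\BE V(\bar C)-2\Delta_n
&\le\BE\ip{(1+\gamma)C+(1-\gamma)A_0C}{h}\\
&\le\BE V(C^+)+\gamma\,\BE\ip{B}{h}+\varepsilon_L,
\end{align*}
where $\varepsilon_L=w_L\BE V(A_0Q_L)$. The last step uses $\ip{C^+}{h}\le V(C^+)$, which holds however $h\in\CH$ depends on $P$.

The matrices $A_0,\dots,A_L$ are i.i.d., so $C^+$ has the same law as $C$. Hence
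\begin{equation}\label{eq:stationary}
\BE V(C^+)\le\BE V(\bar C)+\tau .
\end{equation}
Substituting this leaves $\gamma\,\BE V(\bar C)$ on the left. Since $\bar C\ge I$, Eq.~\ref{eq:clip} now gives
\begin{equation}\label{eq:score}
\BE\ip{\bar B}{h}\ge V(I)-\tau-(\tau+\varepsilon_L+2\Delta_n)/\gamma .
\end{equation}

\emph{Voting.} The left side of Eq.~\ref{eq:score} is the expected vote $\BE\,\hat v_y(x)$ for the true label. It remains to show that normalization removes little of it. Fix $x$ and the noisy sample, and let $v=\BE[\bar B(x)h(x)\mid\text{sample}]$. Because $h(x)$ is a probability vector and $B$ is independent of the sample, Lemma~\ref{lem:collision} yields
\[
\sum_{y\in S}v_y\le\BE\|\one_SB(x)\|_\infty\le1+\tau|S|\qquad\text{for all }S .
\]
Taking $S=\{y:v_y>\tau\}$ gives $\sum_y(v_y-\tau)_+\le1$. Put $\theta'=\tau+\max_y(\hat v_y-v_y)$. Then $\sum_y(\hat v_y-\theta')_+\le1$, so $\theta(x)\le\theta'$, and $f_y(x)\ge\hat v_y(x)-\theta'$ for every $y$. Given the sample, $\hat v_y$ is an average of $M$ independent $[0,1]$ variables with mean $v_y$. Thus $\BE\theta'\le\tau+\sqrt{\ln K/(2M)}$. Together with Eq.~\ref{eq:score},
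\begin{equation}\label{eq:master}
\BE\,\CE(f)\le\frac{3\tau+\varepsilon_L+2\Delta_n}{\gamma}+\sqrt{\frac{\ln K}{2M}} .
\end{equation}
Finally, the rows of $A_0Q_L$ sum to $2^{J-1}$, and $w_L\le2\bar\eta(1-\gamma)^{L-J}$. The choice of $L$ gives $\varepsilon_L\le\bar\eta\sigma$.
\end{proof}

\begin{remark}[A single draw of the flips]
Suppose that $P$ does not depend on $x$. Every step above holds conditionally on $P$ except Eq.~\ref{eq:stationary}. Changing row $y$ of $P$ changes only row $y$ of $C^+$. It therefore changes $V(C^+)$ by at most $\beta\pi_y$, where $\beta=1+2^{J-1}(J+1/\gamma)$ bounds the row sums. Apply McDiarmid's inequality to $\BE[V(C^+)\mid P]$. With probability at least $1-\delta$ over $P$, the bound of Theorem~\ref{thm:main} holds for $\BE[\CE(f)\mid P]$ after adding
$(\beta/\gamma)\sqrt{\ln(1/\delta)\sum_y\pi_y^2/2}$.
For balanced classes this term is again of order $1/\sqrt K$.
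\end{remark}

\paragraph{Unknown flip laws and heavy noise.}
The learner need not know $r$. Suppose that $P$ does not depend on $x$, has independent rows, and satisfies $\BE P_{yj}=1/(K-1)$ for $j\ne y$. Run the algorithm with flip-$1$ matrices. In the proof, let the rows of $A_0$ be one-hot vectors drawn independently from the rows of $P$. Then $A_0$ is a flip-$1$ matrix and $\BE\ip{PC}{h}=\BE\ip{A_0C}{h}$, so Theorem~\ref{thm:main} holds with $\sigma=1/\sqrt{K-1}$.

With more samples, the law can be entirely unknown, and can be chosen by an adversary who knows $\CD$ and $\CH$. The next two theorems are proved in the supplementary material.

\begin{theorem}\label{thm:unknown}
Let $\CH$ be finite, and let $\nu$ be any $\sigma$-spread law of matrices that do not depend on $x$. There is a gold-free learner, knowing only $\CH$, $\sigma$ and $\bar\eta$, that attains the bound of Theorem~\ref{thm:main} with $\Delta_n=\sqrt{(\ln|\CH|+K^2)/n}$.
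\end{theorem}

\begin{theorem}\label{thm:heavy}
Fix a known $r\ge2$ and a known $\eta\in[1/2,r/(r+1))$. Under flip-$r$ noise, Re-Flip-and-Vote with rescaled flip matrices has expected excess risk $O(K^{-\alpha}+\Delta_n+\sqrt{\ln K/M})$. The exponent $\alpha>0$ and the implied constant depend only on $r$ and $\eta$.
\end{theorem}

\section{Comparison with Gold Samples}\label{sec:lower}
We now compare these guarantees with those of learners that have more information. The proof is in the supplementary material.

\begin{theorem}\label{thm:lower}
Consider flip-$r$ noise with $K>18r$ and $0<\eta<1$, and let $a=\eta/(r(1-\eta))$. Suppose that the learner knows $\eta$, $r$ and the entire noisy distribution, and receives $m$ gold samples. In each case below there is a class $\CH$ such that every learner of the stated kind satisfies the bound for some $\CD$.
\begin{enumerate}
\item[(a)] If $a\le1$ and $m\le K/(4a^2)$, every learner has $\BE\,\CE\ge\eta/(128\sqrt{rK})$. For $m=0$ one can take $|\CH|\le K$.
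\item[(b)] If $m\le K/(10a)$, every proper learner has $\BE\,\CE\ge\eta/(12r)$. This remains true if mixtures of members of $\CH$ are allowed.
\item[(c)] If $\eta\ge r/(r+1)$ and $m=0$, every learner has $\BE\,\CE$ at least a positive constant that depends only on $r$ and $\eta$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Fix $\eta_0<1/2$, and let $0<\eta\le\eta_0$, $K>18r$ and $n\ge d\ge\ln K$. Under flip-$r$ noise of rate $\eta$, the minimax expected excess risk without gold samples, over all $\CD$ and all classes with $\ln|\CH|\le d$, is
\[
\Theta\Big(\frac{\eta}{\sqrt{rK}}+\sqrt{\frac dn}\Big),
\]
with constants that depend only on $\eta_0$.
\end{corollary}
\begin{proof}
For the upper bound use Theorem~\ref{thm:main} with $\bar\eta=\eta$ and $M=n$. The first term is necessary by Theorem~\ref{thm:lower}(a). For the class of all binary labelings of $\lfloor d\rfloor$ points, every learner has worst-case excess risk $\Omega(\sqrt{d/n})$ from $n$ clean samples \cite[Ch.~28]{book}. That bound applies here because noisy samples can be simulated from clean ones.
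\end{proof}

Table~\ref{tab:main} summarizes the limit of many noisy samples. For a proper learner, the order $K$ in part (b) is tight up to a logarithm when $r$ and $\eta<1/2$ are fixed. One can apply loss correction \cite{natarajan,patrini} for each of the at most $K^{rK}$ flip patterns, and select among the results to accuracy $\epsilon$ with $O(rK\ln K/\epsilon^2)$ gold samples.

\begin{table}[h]\centering
\begin{tabular}{lccl}\toprule
Output & Excess risk & Gold samples that do not change its order & Attained without gold by\\\midrule
Member of $\CH$ & $\Theta(\eta/r)$ & up to $Kr(1-\eta)/(10\eta)$ & MAE minimization\\
Any classifier & $\Theta(\eta/\sqrt{rK})$ & up to $Kr^2(1-\eta)^2/(4\eta^2)$ & Re-Flip-and-Vote\\\bottomrule
\end{tabular}
\caption{Worst-case excess risk under flip-$r$ noise as $n\to\infty$, for $\eta\le\eta_0<1/2$ and $K>18r$.}\label{tab:main}
\end{table}

\section{Related Works}
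The closest work is that of Ghosh and Lan \cite{gl}. The question, and the observation that flip noise averages to uniform noise, are theirs. Under non-uniform noise, MAE minimization \cite{ghosh17} and validation by noisy accuracy \cite{chen} recover the best classifier if the class contains a perfect one and the correct label is the most likely. Without such assumptions, only uniform noise always preserves the Bayes classifier \cite{zhu} or the best model in a class \cite{toner}. For $K\ge3$ the Bayes classifier is in general not identifiable from noisy labels \cite{bakshi}. Those negative results concern a fixed or worst-case transition matrix. Ours can be read as a smoothed analysis \cite{smoothed} of the same problem. The tipping point $r/(r+1)$ appears in \cite{oyen} and, for $r\le2$, in \cite{gl}. The determinant loss of \cite{dmi} is insensitive to all invertible class-conditional noise, but it ranks classifiers by a determinant and not by accuracy.

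Another line of work estimates the transition matrix, using gold samples \cite{glc}, anchor points or irreducibility \cite{patrini,scott}, or sufficiently scattered posteriors \cite{li}. The recent finite-sample bounds of \cite{dejuan} have a bias term that is small when every class has a nearly pure region. Our bounds have no such term. In exchange, we assume that the flips are random and share one rate. We know of no earlier gold-free guarantee under flip noise that vanishes with $K$ uniformly over distributions and misspecified model classes.

Several ingredients of the algorithm have precedents. Adding simulated noise to remove the bias of real noise is the idea behind SIMEX \cite{simex}. Voting over classifiers trained on randomized or recoded labels goes back to \cite{breiman,ecoc}. The normalization in Eq.~\ref{eq:vote} is the sparsemax map \cite{sparsemax}. Blanc \cite{blanc} showed that improper randomized hypotheses are necessary for optimal error in binary classification with adversarial corruption, which is a separation in the same spirit as Table~\ref{tab:main}.

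\section{Discussions and Future Works}
Under random flip noise, the need for gold samples depends on what the learner may output. Selecting one model from a rich class can require a number of gold samples linear in $K$. An ensemble needs none to come within $O(\eta/\sqrt{rK})$ of the best model, and a few gold samples per class do not improve this order in the worst case.

The common noise rate cannot be dropped. Take one point at which classes $1$ and $2$ have probabilities proportional to $1-\eta_2$ and $1-\eta_1$, and let them flip uniformly to the other $K-2$ classes at rates $\eta_1\ne\eta_2$. The noisy distribution is symmetric in the two classes, so the more likely one cannot be found.

Our results are theoretical, and we report no experiments. The constant $c(\gamma)$ is too large for Theorem~\ref{thm:main} to be numerically informative at the class counts and noise rates of the CIFAR benchmarks. We do not know whether it can be made polynomial in $1/\gamma$. The exact rate for $1/2\le\eta<r/(r+1)$ also remains open, as does an efficient version of the learner in Theorem~\ref{thm:unknown}.

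\begin{center}
\Large\bf Supplementary Material to\\
\large How Much Are Gold Samples Worth under Random Flip Noise?
\end{center}

\section{Collisions of the Voting Weights}
We prove Lemma~\ref{lem:collision} in a form that also serves Theorems~\ref{thm:unknown} and~\ref{thm:heavy}. A random $K\times K$ matrix $A$ is a \emph{$(\sigma,\kappa)$-matrix} if its rows are independent, its entries lie in $[0,1]$, every row sums to $\kappa\ge1$, and $\BE A_{yj}^2\le\sigma^2$ for all $y,j$. A sequence $A_1,\dots,A_L$ is \emph{admissible} if it is adapted to some filtration $(\mathcal{G}_\ell)$ and each $A_\ell$ is a $(\sigma,\kappa)$-matrix conditionally on $\mathcal{G}_{\ell-1}$. Independent draws from $\nu$, evaluated at a fixed $x$, are admissible with $\kappa=1$. For a nonnegative row vector $u$, let $\phi(u)=(\|u\|_\infty-1)_+$.

\begin{lemma}\label{lem:step}
For a $(\sigma,\kappa)$-matrix $A$ and fixed nonnegative row vectors $u,z$,
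\[
\BE\,\phi(u+zA)\le\max\{\phi(u),\phi(z)\}+4\sigma\sqrt{\kappa\,\|z\|_1\max\{\|u\|_1,\|z\|_1\}} .
\]
\end{lemma}
\begin{proof}
Let $t=\max\{1,\|u\|_\infty,\|z\|_\infty\}$. Since $t-1=\max\{\phi(u),\phi(z)\}$, it suffices to bound $\BE(\|u+zA\|_\infty-t)_+$ by the last term. Put $\xi_{yj}=z_y(A_{yj}-\BE A_{yj})$ and $g_j=\sum_y\xi_{yj}$. Then $|\xi_{yj}|\le t$ and $(zA)_j\le\sigma\|z\|_1+|g_j|$. Moreover,
\begin{equation}\label{eq:split}
u_j+|g_j|-t\le\frac{u_j|g_j|}{t}+(|g_j|-t)_+ .
\end{equation}
For $|g_j|\le t$ this is $(t-u_j)(t-|g_j|)\ge0$, and for $|g_j|>t$ it is immediate.

For the first term in Eq.~\ref{eq:split}, independence of the rows gives $\BE g_j^2\le\sigma^2\|z\|_2^2$. Also $\|u\|_2^2\le t\|u\|_1$ and $\|z\|_2^2\le t\|z\|_1$. Hence
\[
\BE\max_j\frac{u_j|g_j|}{t}\le\frac1t\Big(\sum_ju_j^2\,\BE g_j^2\Big)^{1/2}\le\sigma\sqrt{\|u\|_1\|z\|_1}.
\]

For the second term, define the following sums, the last two over ordered pairs:
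\[
G_j=\sum_y\xi_{yj}^2,\qquad Z_j=\sum_{y\ne y'}\xi_{yj}\xi_{y'j},\qquad Y_j=\sum_{y\ne y'}\xi_{yj}^2\xi_{y'j}^2 .
\]
We have $g_j^2=G_j+Z_j$ and $G_j^2\le t^2G_j+Y_j$. The latter implies $(G_j-t^2)_+\le\sqrt{Y_j}$. Therefore
\[
(|g_j|-t)_+\le\frac{(g_j^2-t^2)_+}{2t}\le\frac{|Z_j|+\sqrt{Y_j}}{2t}.
\]
Independence gives $\BE Z_j^2=2\BE Y_j$. Since $\sum_j\BE A_{y'j}^2\le\kappa$, it also gives $\sum_j\BE Y_j\le\kappa\sigma^2\|z\|_2^4$. Bounding each maximum by the corresponding Euclidean norm,
\[
\BE\max_j(|g_j|-t)_+\le\frac{(1+\sqrt2)\sigma\sqrt\kappa\,\|z\|_2^2}{2t}\le2\sigma\sqrt\kappa\,\|z\|_1 .
\]
Adding these two bounds to $\sigma\|z\|_1$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $A_1,\dots,A_L$ be admissible, and let $q_\ell$ be the common row sum of $Q_\ell$. For any $b_1,\dots,b_L\in[0,1]$, put $B=I+\sum_\ell b_\ell Q_\ell$ and $\beta_L=1+\sum_\ell b_\ell q_\ell$. Then, for all $S\subseteq[K]$,
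\[
\BE\,\phi(\one_SB)\le4\sigma|S|\sqrt{\kappa\beta_L}\,\sum_{\ell=1}^L\ell\sqrt{b_\ell q_\ell}.
\]
\end{lemma}
\begin{proof}
Let $z_\ell=b_\ell\one_SF_{\ell,1}\cdots F_{\ell,\ell-1}$. The initial vector $b_\ell\one_S$ has $\phi=0$, and every partial product has $\ell_1$ norm at most $b_\ell q_\ell|S|$. Apply Lemma~\ref{lem:step} to each factor, conditionally on the past, with $u=z$ for a factor $I+A_i$ and $u=0$ for a factor $A_i$. This gives
\[
\BE\,\phi(z_\ell)\le4\sigma\sqrt\kappa\,(\ell-1)b_\ell q_\ell|S| .
\]
Now let $u_0=\one_S$ and $u_\ell=u_{\ell-1}+z_\ell A_\ell$, so that $u_L=\one_SB$ and $\|u_\ell\|_1\le\beta_L|S|$. Both $u_{\ell-1}$ and $z_\ell$ are $\mathcal{G}_{\ell-1}$-measurable. By Lemma~\ref{lem:step},
\[
\BE\,\phi(u_\ell)\le\BE\,\phi(u_{\ell-1})+\BE\,\phi(z_\ell)+4\sigma|S|\sqrt{\kappa\beta_Lb_\ell q_\ell}.
\]
Sum over $\ell$ and use $b_\ell q_\ell\le\sqrt{\beta_Lb_\ell q_\ell}$.
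\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
Here $\kappa=1$ and $q_\ell\le2^{J-1}$. By Eq.~\ref{eq:weights}, $\beta_L\le2^J(J+1/\gamma)$ and $\sum_\ell\ell\sqrt{b_\ell}\le(J+2/\gamma)^2$. Lemma~\ref{lem:chain} therefore allows $\tau=2^{J+2}(J+2/\gamma)^{5/2}\sigma$. This proves the claim for $\bar\eta>1/8$.

For $\bar\eta\le1/8$ we have $J=1$, $q_\ell=1$ and $b_\ell\le6\bar\eta\,4^{1-\ell}$. Thus $B\le(1-6\bar\eta)I+6\bar\eta B^\circ$, where $B^\circ=I+\sum_\ell4^{1-\ell}Q_\ell$. The function $\phi$ is monotone and convex, and $\phi(\one_S)=0$. Hence $\BE\,\phi(\one_SB)\le6\bar\eta\,\BE\,\phi(\one_SB^\circ)=O(\bar\eta\sigma|S|)$ by Lemma~\ref{lem:chain}.
\end{proof}

This proof applies to every admissible sequence with $\kappa=1$.

\section{Unknown Flip Laws and Heavy Noise}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Let $\Gamma$ range over the laws of admissible sequences with parameters $(\sigma,1)$, and put $V^*=\sup_\Gamma\BE_\Gamma V(\bar C)\ge V(I)$. The learner chooses a law $\hat\Gamma$ that maximizes $\BE_\Gamma\max_h\hat U(\bar C,h)$ to within $1/(2n)$. It then runs Re-Flip-and-Vote with sequences drawn from $\hat\Gamma$, maximizing $\hat U$ exactly in each round.

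The deviation $\hat U(W,h)-\ip{TW}{h}$ is linear in $W$, so its maximum over $W\in[0,1]^{K\times K}$ is attained at one of $2^{K^2}$ vertices. Its expected maximum over $W$ and $h$ is thus at most $\Delta_n/\sqrt2$. For each fixed $\Gamma$, Jensen's inequality gives
\[
\BE\max_h\hat U(\bar C,h)\ge\BE V(T\bar C)\ge(1-\eta)\BE_\Gamma V(\bar C).
\]
Consequently, in a round drawn from $\hat\Gamma$,
\[
\BE\ip{T\bar C}{h}\ge(1-\eta)V^*-\frac{\Delta_n}{\sqrt2}-\frac1{2n}\ge(1-\eta)V^*-\Delta_n .
\]

The shifted sequence $(P,A_1,\dots,A_{L-1})$ is itself admissible. To see this, let $\mathcal{G}_0$ be trivial, let $\mathcal{G}_1$ be generated by $P$ and the sample, and continue with the filtration of $\hat\Gamma$. Lemma~\ref{lem:collision} then gives $\BE V(C^+)\le V^*+\tau$.

We have obtained Eqs.~\ref{eq:train} and~\ref{eq:stationary} with $V^*$ in place of $\BE V(\bar C)$. The rest of the proof of Theorem~\ref{thm:main} is unchanged, with Lemma~\ref{lem:collision} applied to $\hat\Gamma$ conditionally on the sample.
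\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Let $A_0=rP$ and $a=\eta/(r(1-\eta))<1$, so that $T=(1-\eta)(I+aA_0)$. Run the algorithm with $\gamma=(1-a)/(1+a)$ and with independent draws from the law of $A_0$. These are $(\sqrt{r/(K-1)},r)$-matrices. Since $a=(1-\gamma)/(1+\gamma)$, the derivation of Eq.~\ref{eq:master} applies with $\tau$ taken from Lemma~\ref{lem:chain}. The only change is that $2\Delta_n$ becomes $2(r+1)\Delta_n$, because now $(1+\gamma)/(1-\eta)\le2(r+1)$.

Take $L=\lfloor\ln K/(4\ln r)\rfloor$. We may assume $L\ge J$, since the claim is trivial for bounded $K$. As $q_\ell\le2^{J-1}r^\ell$ and $r^L\le K^{1/4}$, Lemma~\ref{lem:chain} gives $\tau=O(K^{-1/4}\ln^2K)$. Next, $A_0Q_L$ is the product $Q_{L+1}$ built from $(A_0,\dots,A_L)$. Apply Lemma~\ref{lem:chain} to that sequence with $|S|=1$, $b_{L+1}=1$ and all other coefficients zero. It shows that each row of $A_0Q_L$ has expected maximum $O(1)$. Hence $\varepsilon_L=O(w_L)=O(K^{-\gamma/(4\ln r)})$, and we can take $\alpha=\min\{1/5,\gamma/(4\ln r)\}$.
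\end{proof}

\section{Proof of the Lower Bounds}
We prove Theorem~\ref{thm:lower}. Write $A=rP$, with rows $A_y$, and let $e_j$ be the $j$th unit vector. In both constructions $x$ is uniform on $\{x_1,\dots,x_N\}$. The clean posterior at $x_i$ is proportional to $\one_{S_i}+ae_{j_i}$, where the set $S_i$ is known and the class $j_i$ is hidden. The noisy posterior is then proportional to
\begin{equation}\label{eq:noisy}
\one_{S_i}+ae_{j_i}+a\sum_{y\in S_i}A_y+a^2A_{j_i}.
\end{equation}
The extra mass on $j_i$ equals the mass delivered by one flip from $S_i$, and we use this to exchange the two.

We draw $(j_1,\dots,j_N)$ uniformly from a finite set, independently of $A$. A lower bound on average over this draw implies the same bound for some fixed $\CD$. For each $i$ we give an event $E_i$ and a probability-preserving involution of $E_i$. The involution changes $j_i$, fixes the other hidden classes, and preserves the noisy distribution. Suppose that the gold samples of paired instances are within total variation distance $1/2$. Since $f_j(x_i)+f_{j'}(x_i)\le1$ for $j\ne j'$, the two expected values of $1-f_{j_i}(x_i)$ in a pair sum to at least $1/2$. Therefore
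\begin{equation}\label{eq:pair}
\BE\big[1-f_{j_i}(x_i)\big]\ge\Pr(E_i)/4 .
\end{equation}

\paragraph{Part (a).}
Let $s=\lfloor\sqrt{(K-1)/(2r)}\rfloor\ge3$ and $N=\lfloor K/s\rfloor$. Take disjoint sets $S_i$ of size $s$, with independent uniform $j_i\in S_i$. Let $\CH$ contain the hard classifiers that assign each $x_i$ to a class in $S_i$.

Let $E_i$ be the event that $A$ has exactly one nonzero entry $(y,j')$ in $S_i\times S_i$ and that $j_i\notin\{y,j'\}$. There are $(s-1)(s-2)$ choices of this entry. Given that it is nonzero, each other entry is nonzero with probability at most $r/(K-1)$. By a union bound,
\[
\Pr(E_i)\ge(s-1)(s-2)\frac{r}{K-1}\Big(1-\frac{s^2r}{K-1}\Big)\ge\frac{(s+1)^2}{8}\cdot\frac{r}{2(K-1)}\ge\frac1{32}.
\]
Write $j=j_i$. The involution sets $j_i=j'$, moves the entry $(y,j')$ to $(y,j)$, and exchanges rows $j$ and $j'$. Those two rows vanish on $S_i$, so the result is a valid flip matrix and lies in $E_i$. Eq.~\ref{eq:noisy} is unchanged at $x_i$, and the other points involve no row in $S_i$.

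The Kullback--Leibler divergence between paired instances for one gold sample is
\[
\frac{a\ln(1+a)}{N(s+a)}\le\frac{2a^2}{K}.
\]
For $m\le K/(4a^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. The excess risk at $x_i$ is at least $a(1-f_{j_i}(x_i))/(s+a)$. Since $a\ge\eta/r$ and $s+a\le4s/3\le\sqrt{K/r}$, Eq.~\ref{eq:pair} gives
\[
\BE\,\CE\ge\frac{a}{128(s+a)}\ge\frac{\eta}{128\sqrt{rK}} .
\]
For $m=0$ the same argument works with $N=1$, and then $|\CH|=s\le K$.

\paragraph{Part (b).}
Let $N=\lfloor K/4\rfloor\ge K/5$ and $S_i=\{i\}$. Draw $j_1,\dots,j_N$ uniformly without replacement from $[K]\setminus[N]$. Let $\CH$ contain the hard classifiers that never predict a class in $[N]$. List the $r$ targets of each row of $A$ in a uniformly random order.

Write $j=j_i$, and let $j'$ be the first target of row $i$. Let $E_i$ be the event that
\[
j'\notin[N]\cup\{j_1,\dots,j_N\}\quad\text{and}\quad A_{ij}=A_{jj'}=A_{j'j}=0 .
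\]
Its probability is at least $(K-2N)/(K-1)-3r/(K-1)\ge1/3$. The involution sets $j_i=j'$, replaces the first target of row $i$ by $j$, and exchanges the ordered rows $j$ and $j'$. The three zero conditions ensure that the result is a valid flip matrix, and it again lies in $E_i$. Eq.~\ref{eq:noisy} is unchanged at $x_i$. Any other point $x_k$ involves only rows $k$ and $j_k$, which are not altered.

For one gold sample, paired instances are at total variation distance $a/(N(1+a))\le5a/K$. Thus Eq.~\ref{eq:pair} applies when $m\le K/(10a)$. A mixture $f$ of members of $\CH$ has excess risk $a(1-f_{j_i}(x_i))/(1+a)$ at $x_i$. Hence
\[
\BE\,\CE\ge\frac{a}{12(1+a)}\ge\frac{\eta}{12r}.
\]

\paragraph{Part (c).}
Here $a\ge1$. If $a>1$, use the distributions of part (b) and let $\CH$ contain all hard classifiers. The best prediction at $x_i$ is $j_i$, and any $f$ has excess risk at least $(a-1)(1-f_{j_i}(x_i))/(a+1)$ there. Eq.~\ref{eq:pair} gives $\BE\,\CE\ge(a-1)/(12(a+1))$.

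If $a=1$, take a single point whose clean label is a uniformly chosen fixed class, and let $\CH$ contain all constant classifiers. The noisy label is uniform on $r+1$ classes. Given this set, each of its members is equally likely to be the clean label, so $\BE\,\CE\ge r/(r+1)$. \qed

\end{document}
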